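# When Can the Oracle Ensemble Be Beaten? Point Estimation after Sample Size Reassessment with Normal Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-stage adaptive trial, every fixed-weight average of the stagewise means is unbiased, but the best weight depends on the unknown treatment effect. Ensemble methods estimate this oracle weight, and their guarantees add a remainder to the oracle mean squared error (MSE). We ask whether any estimator can avoid the remainder, for normal outcomes with known variance and a prespecified sample size rule. Suppose that the rule chooses between two sample sizes, the second stage is at least half as large as the first, and the total size varies by a factor of at most three. Then a closed-form estimator has strictly smaller MSE than the oracle at every effect size. In contrast, no unbiased estimator matches the oracle everywhere under a threshold rule whose second stage is never smaller than the first. Over all rules with second-to-first stage ratio in $[r,R]$, the worst-case factor that must be lost to the oracle is asymptotic to $\log\min(1/r,\log R)$ as this quantity diverges. The improvement extends asymptotically to binary outcomes and covers the stage ratios of a design proposed for the Adaptive COVID-19 Treatment Trial.

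## 1 Introduction

Averaging two estimators is a classical way to gain precision (Graybill and Deal, 1959). The best weight usually depends on the parameter, so it is replaced by an estimate. Lavancier and Rochet (2016) bounded the resulting MSE by a multiple, larger than one, of the oracle MSE. Zhan, Fu and Kang (2021) learned the weight function with a neural network and obtained the oracle MSE plus positive remainder terms. Their main application is a trial whose second-stage size depends on whether the interim effect exceeds a threshold.

However, it is unclear whether the oracle is an achievable target in such a trial. Near the threshold, the optimal weight changes by a constant amount when the effect moves by one standard error, so it cannot be learned accurately at any sample size. Fixed-weight, likelihood-based and conditional estimators have been studied extensively for these designs (Liu, Proschan and Pledger, 2002; Brannath, König and Bauer, 2006; Broberg and Miller, 2017; Robertson et al., 2023). Their MSEs have mostly been compared numerically. Tarima and Flournoy (2022) gave a Cramér–Rao bound, which depends on the conditional biases of the estimator. To our knowledge, no earlier result decides whether one estimator can match all fixed weights at all effect sizes.

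In this article, we study this question for normal outcomes with known variance. Under explicit conditions on the stage sizes, we construct an estimator that strictly beats the oracle. We show that bias is necessary for threshold rules whose second stage is at least as large as the first. We also determine, with its leading constant, the unavoidable loss when the stage sizes vary widely.

Section 2 defines the benchmark, and Section 3 constructs the estimator. Lower bounds are given in Section 4. Section 5 returns to the trial that motivated the question, and Section 6 concludes. All proofs are in the Supplemental Materials.

## 2 The oracle ensemble

We rescale the outcomes so that the first stage carries one unit of information. The partial sums can then be viewed as a Brownian motion with drift $\theta\in\mathbb R$, and the first-stage mean is $X\sim\mathcal N(\theta,1)$. A known measurable rule $m:\mathbb R\to[r,R]$, with $0<r<R<\infty$, gives the ratio of the second-stage size to the first. The second-stage mean satisfies $Y\mid X\sim\mathcal N(\theta,1/m(X))$, and $(X,Y)$ is sufficient. Write
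$$
N=1+m(X),\qquad S=X+m(X)Y,\qquad u=\frac1{m(X)},\qquad a=\frac1N,\qquad K=\frac{1+R}{1+r}.
$$
Thus $S/N$ is the pooled mean, and $K$ bounds the ratio of the possible total sizes. The *threshold rule* has $m(x)=r$ for $x>0$ and $m(x)=R$ otherwise. Other thresholds reduce to this one by translation or reflection. We denote the standard normal density and distribution function by $\phi$ and $\Phi$.

The fixed-weight estimators are $\widetilde\theta(k)=kX+(1-k)Y$. Zhan, Fu and Kang combine $\widetilde\theta(1/2)$ with $\widetilde\theta(1)$, which generates this whole family. Let $M_\delta(\theta)=E_\theta(\delta-\theta)^2$, and let $M^{opt}(\theta)=\min_kM_{\widetilde\theta(k)}(\theta)$ be the oracle MSE.

**Proposition 1.** *Let $\bar u=E_\theta u$. The optimal weight is $\bar u/(1+\bar u)$, and*
$$
M^{opt}(\theta)=\frac{\bar u}{1+\bar u}=E_\theta a+G(\theta),\qquad G(\theta)=\min_kE_\theta\frac{(k-a)^2}{1-a}.\tag{1}
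$$

The proof is in Appendix A. We say that $\delta$ *attains the oracle* if $M_\delta(\theta)\le M^{opt}(\theta)$ for all real $\theta$.

## 3 An estimator that improves on the oracle

### 3.1 Construct the estimator

The first $t=1+r$ units of information are collected whatever the interim decision. Let $W$ be the mean of these observations, and put $\sigma^2=r/t$. Then $X\mid W\sim\mathcal N(W,\sigma^2)$ for every $\theta$. Hence
$$
A(w)=E(a^2\mid W=w)
$$
is a smooth function determined by the design. Our estimator is
$$
\delta^*=\frac1N\left\{S-\frac{A'(W)}{2A(W)}\right\}.\tag{2}
$$
For the threshold rule, it reads
$$
\delta^*=\frac SN-\frac{c(W/\sigma)}N,\qquad c(z)=\frac{(K^2-1)\phi(z)}{2\sigma\{1+(K^2-1)\Phi(z)\}}.\tag{3}
$$
The correction resembles the inverse Mills ratio in conditionally unbiased estimators (Broberg and Miller, 2017), but it is bounded. Its form comes from the following application of the identity of Stein (1981), proved in Appendix A.

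**Proposition 2.** *If $h$ is smooth with $h$ and $h'$ bounded, then $\{S+h(W)\}/N$ has MSE*
$$
E_\theta a+E_\theta\big[\{A''+2(Ah)'+Ah^2\}(W)\big].\tag{4}
$$
*In particular,*
$$
M_{\delta^*}(\theta)=E_\theta a+E_\theta\frac{A'(W)^2}{4A(W)}.\tag{5}
$$
*Under the threshold rule, the absolute bias of $\delta^*$ is at most $(K-1)/2$ times that of $S/N$.*

Some correction is needed. Under the threshold rule, (4) shows that $M_{S/N}-E_\theta a$ is a positive multiple of $-\theta\phi(\theta)$, whereas $G(\theta)=O\{\Phi(\theta)\}$. Letting $\theta\to-\infty$, we see that the pooled mean never attains the oracle under this rule.

### 3.2 Mean squared error

We consider two alternative conditions.

- **A.1** The rule takes only the values $r$ and $R$, with $r\ge1/2$ and $K\le3$.
- **A.2** The rule is arbitrary, with $r\ge1$ and $K^2\le1+1/r$.

**Remarks:** Condition A.1 places no restriction on the region where the sample size is increased. It may be a half-line, a promising zone, or any other measurable set. Condition A.2 allows continuously varying sizes. With an interim analysis halfway through the smallest trial, it permits an increase by a factor $\sqrt2$.

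**Theorem 1.** *Suppose that $m$ is not almost everywhere constant and that A.1 or A.2 holds. Then*
$$
M_{\delta^*}(\theta)<M^{opt}(\theta)\qquad\text{for every }\theta\in\mathbb R.
$$

The proof in Appendix B compares the last term of (5) with $G$. Thus $\delta^*$ dominates every fixed-weight estimator, even one whose weight is chosen with knowledge of $\theta$.

## 4 Limits of improvement

### 4.1 Unbiased estimators

Every $\widetilde\theta(k)$ is unbiased, so one might hope to keep this property.

**Theorem 2.** *Under the threshold rule with $1\le r<R$, no unbiased estimator attains the oracle.*

For $r\ge1$ and $K\le3$, the oracle for the threshold rule can therefore be beaten everywhere with bias, but cannot be matched everywhere without it.

The proof is in Appendix C. It uses the conditional scores that underlie the bound of Tarima and Flournoy (2022). The unknown conditional bias is then eliminated by a differential inequality, in the manner of Hodges and Lehmann (1951).

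### 4.2 Widely varying sample sizes

A bound on $K$ cannot be dropped from A.1, even if we change the estimator.

**Proposition 3.** *There is $r_0$ such that, for every $r\ge r_0$ and all sufficiently large $R$, no estimator attains the oracle under the threshold rule.*

The proof is in Appendix D. To measure how much can be lost, define
$$
\Gamma(r,R)=\sup_{m:\mathbb R\to[r,R]}\ \inf_\delta\ \sup_\theta\frac{M_\delta(\theta)}{M^{opt}(\theta)},\qquad V=\min(1/r,\log R).
$$

**Theorem 3.** *There is an absolute constant $C$ such that, for $V\ge2$,*
$$
\Gamma(r,R)\le\log(4V)+2\sqrt{\log(4V)}+C.
$$
*Moreover, $\Gamma(r,R)/\log V\to1$ as $V\to\infty$. Threshold rules with sizes in $[r,R]$ suffice for the lower bound.*

The loss is unbounded, but it grows at most logarithmically in $1/r$ and doubly logarithmically in $R$. In Appendix E, the upper bound applies a limited translation rule (Efron and Morris, 1971) on a thin set of interim outcomes. The lower bound is a constrained risk argument in the style of Brown and Low (1996).

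## 5 Adaptive COVID-19 Treatment Trial

Now let the outcomes be binary, with response rates $\theta_1,\theta_2$ and effect $\theta=\theta_2-\theta_1$. Each arm enrolls $n$ patients. It then enrolls $rn$ more if the interim difference exceeds $c_n$, and $Rn$ more otherwise. These sizes are assumed to be integers.

Let $\bar\Delta$ be the final difference in proportions, and let $W_n$ be the difference among the first $(1+r)n$ patients per arm. Put $s_n^2=\{\theta_1(1-\theta_1)+\theta_2(1-\theta_2)\}/n$, with first-stage plug-in estimate $\widehat s_n^{\,2}$. Following (3), define
$$
\delta_n^*=\bar\Delta-\frac{\widehat s_n}{N}\,c\!\left(\frac{W_n-c_n}{\sigma\widehat s_n}\right),
$$
with no correction if $\widehat s_n=0$. Let $M_n^{opt}$ be the exact MSE of the best fixed-weight average of the two stagewise differences.

**Corollary 1.** *Fix $1/2\le r<R$ with $K\le3$, and fix $0<\epsilon<1/2$. For any thresholds $c_n$,*
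$$
\limsup_{n\to\infty}\ \sup_{\theta_1,\theta_2\in[\epsilon,1-\epsilon]}\frac{E(\delta_n^*-\theta)^2}{M_n^{opt}}\le1.
$$
*The inequality is strict if the supremum is restricted to $\sqrt n\,|\theta-c_n|\le b$, for any fixed $b$.*

The proof is in Appendix F. The design of Zhan, Fu and Kang has $n=100$, second-stage sizes 50 and 250, and threshold 0.16. Hence $r=1/2$ and $K=7/3$, so A.1 holds. The estimator is
$$
\delta_n^*=\bar\Delta-\frac{\widehat s_n}{N}\cdot\frac{20\sqrt3\,\phi(z)}{9+40\,\Phi(z)},\qquad z=\frac{\sqrt3\,(W_n-0.16)}{\widehat s_n}.
$$
It requires no training or simulation. As an illustration, take the normal model with $\theta$ at the threshold. The oracle MSE is then $6/11\approx0.545$, while numerical evaluation of (5) gives about $0.51$.

## 6 Discussion

For the designs of Theorem 1, the difficulty of estimating the optimal weight does not prevent us from improving on the optimal combination. The oracle knows $\theta$, but its weight ignores the realized sample size. This costs it the amount $G$ in (1), which exceeds the cost of our correction.

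Some limitations remain. Conditions A.1 and A.2 are sufficient, and we have not characterized all designs whose oracle is attainable. Theorem 2 leaves open the case $r<1$, including the design of Section 5. The lower bounds concern the whole real parameter line, and the binary result is asymptotic. Finally, the rule must be prespecified and must always enroll a second stage.

## Supplemental Materials

Throughout, $a_0=1/(1+r)$ and $a_1=1/(1+R)$, so that $K=a_0/a_1$ and $\sigma^2=1-a_0$. In lower bounds, the Rao–Blackwell theorem lets us assume that an estimator is a function of $(X,Y)$.

### Appendix A. Proofs of Propositions 1 and 2

Since $E(Y-\theta\mid X)=0$, the MSE of $\widetilde\theta(k)$ is $k^2+(1-k)^2\bar u$. Minimizing over $k$ gives the first expression in (1). The second follows from
$$
k^2+(1-k)^2u=a+\frac{(k-a)^2}{1-a}.
$$

Given the data up to time $t$, the increment $S-tW$ is $\mathcal N((N-t)\theta,N-t)$. The MSE in Proposition 2 is therefore
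$$
E\{a^2(N-t)\}+E\big[A(W)\{t(W-\theta)+h(W)\}^2\big].
$$
The first term equals $Ea-tEA(W)$. As $W\sim\mathcal N(\theta,1/t)$, integration by parts gives
$$
E\{t(W-\theta)f(W)\}=Ef'(W),\qquad E\{t^2(W-\theta)^2f(W)\}=tEf(W)+Ef''(W).
$$
Applying the first identity to $Ah$ and the second to $A$ proves (4). All derivatives of $A$ are bounded and $A\ge a_1^2$, so we may take $h=-A'/(2A)$. This gives (5).

For the threshold rule, let $p=\Phi(w/\sigma)$, $q=1-p$ and $\bar a(w)=E(a\mid W=w)=a_1(q+Kp)$. The biases of $S/N$ and $\delta^*$ are $E\bar a'(W)$ and $E\{(\bar a'+\bar ah)(W)\}$, respectively. Here $\bar a'>0$ and
$$
\bar a'+\bar ah=\bar a'\cdot\frac{K-1}2\cdot\frac{Kp-q}{q+K^2p}.
$$
The last fraction has absolute value at most one. ∎

### Appendix B. Proof of Theorem 1

By (1) and (5), we must show that $E\{A'(W)^2/(4A(W))\}<G$.

**Under A.1.** Let $\mathcal C=\{m=r\}$, $p(w)=\Pr(X\in\mathcal C\mid W=w)\in(0,1)$ and $q=1-p$. Then $A=a_1^2(q+K^2p)$. Minimizing conditionally on $W$ gives $G\ge EJ(W)$, where
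$$
J=\min_k\left\{\frac{p(k-a_0)^2}{1-a_0}+\frac{q(k-a_1)^2}{1-a_1}\right\}
=\frac{(a_0-a_1)^2pq}{\sigma^2\{1+(1-1/K)p/r\}}.
$$
We prove that $A'^2/(4A)<J$ pointwise.

With $\xi$ standard normal, $\sigma p'(w)=E\{\xi\,1_{\mathcal C}(w+\sigma\xi)\}$. Among events of probability $p$, half-lines maximize the absolute value of this expectation. Thus $\sigma|p'|\le\phi(z)$, where $z=\Phi^{-1}(p)$.

The inequality of Pólya (1949) states that $\{2\Phi(z)-1\}^2\le1-e^{-2z^2/\pi}$. It yields
$$
\sigma^2p'^2\le\frac{(4pq)^{\pi/2}}{2\pi}\le\frac4\pi(pq)^{3/2}.
$$
Put $v=K\sqrt{p/q}$. Using $r\ge1/2$, we obtain
$$
\frac{A'^2}{4AJ}\le\frac1\pi\,\frac v{1+v^2}\,\{f(K)+g(K)p\},\tag{6}
$$
where $f(K)=(K+1)^2/K$ and $g(K)=2(1-1/K)f(K)$.

Hold $v$ fixed, so that $p=v^2/(K^2+v^2)$ and $\partial p/\partial K=-2pq/K$. For $K\ge1$,
$$
f'=1-K^{-2}\in[0,1],\qquad g=2(K+1)f',\qquad g'=2(1+K^{-2}+2K^{-3})\ge4/K.
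$$
Since $4pq\le1$,
$$
\frac{\partial}{\partial K}(f+gp)=f'\{1-4(1+1/K)pq\}+g'p\ge(g'-4/K)p\ge0.
$$
It is therefore enough to bound the right side of (6) at $K=3$. With $v=3s$, it equals
$$
\frac{16}{\pi}\cdot\frac{s(1+7s^2/3)}{(1+s^2)(1+9s^2)}.
$$
We have the identity
$$
(1+s^2)(1+9s^2)-5.1\,s(1+7s^2/3)=(1-2.55s+s^2)^2+s^2(8s^2-6.8s+1.4975).
$$
The last quadratic has discriminant $46.24-47.92<0$. Hence (6) is at most $16/(5.1\pi)<1$.

**Under A.2.** Expand $a^2=\sum_{j\ge0}b_jH_j(X-\theta)$ in orthonormal Hermite polynomials. The correlation of $X$ and $W$ is $t^{-1/2}$, so
$$
A(W)=\sum_jb_jt^{-j/2}H_j\{\sqrt t\,(W-\theta)\}.
$$
Since $t\ge2$, we have $jt^{1-j}\le1$, and thus
$$
EA'(W)^2=\sum_{j\ge1}jt^{1-j}b_j^2\le\operatorname{var}(a^2).
$$

Let $k\in[a_1,a_0]$ be the optimal weight. The function $(x+a_0)^2(1-x)$ increases on $[0,a_0]$, because $a_0\le1/2$. Hence
$$
(a+k)^2(1-a)\le4a_0^2(1-a_0)\le4a_1^2,
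$$
where the last step is the condition $K^2\le1+1/r$. It follows that
$$
E\frac{A'(W)^2}{4A(W)}\le\frac{EA'(W)^2}{4a_1^2}\le\frac{E(a^2-k^2)^2}{4a_1^2}\le E\frac{(a-k)^2}{1-a}=G.
$$
As $m$ is nonconstant, $A>a_1^2$ everywhere and $G>0$. So either the first inequality is strict, or its left side is $0<G$. ∎

### Appendix C. Proof of Theorem 2

Write $P=\Phi(\theta)$, $Q=1-P$, $\phi=\phi(\theta)$, $L=\phi/(PQ)$ and $I=1\{X>0\}$. Primes denote derivatives in $\theta$. The variances of $X$ given $I=1$ and $I=0$ are
$$
j_0=1+(\phi/P)',\qquad j_1=1-(\phi/Q)'.
$$
Thus $L'=j_0-j_1$. The law of total variance gives $Pj_0+Qj_1+\phi L=1$. Set
$$
d=1/r-1/R,\qquad \ell=1/(1+\bar u),\qquad k=1-\ell=M^{opt},\qquad \kappa=d\ell.
$$
Then $\bar u=1/R+dP$ and $k'=-\ell'=d\phi\ell^2$.

Suppose that $\delta$ is unbiased with variance at most $k$ everywhere. Define
$$
B=E\{(\delta-\theta)I\},\qquad\beta=B/(PQ),\qquad\gamma=\beta-kL.
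$$
The score is $s=S-N\theta$. Each branch of the design is an exponential family, so we may differentiate under the integral. This gives
$$
E\{(\delta-\theta)s\}=1,\qquad E\{(\delta-\theta)sI\}=B'+P.
$$

**A differential inequality.** Let $\mu=E(s\mid I)$. On $I=1$ and $I=0$, the conditional means of $s$ are $\phi/P$ and $-\phi/Q$, and the conditional variances are $j_0+r$ and $j_1+R$. Consider
$$
Z=k\mu+\ell u(s-\mu)=ks+\kappa(I-P)(s-\mu).
$$
The first form, together with $\ell u=k+\kappa(I-P)$, gives $E\{Z(I-P)\}=k\phi$ and
$$
\begin{aligned}
EZ^2&=k^2\phi L+\ell^2\bar u+P(k+\kappa Q)^2j_0+Q(k-\kappa P)^2j_1\\
&=k+2k\kappa PQL'+\kappa^2PQ(Qj_0+Pj_1).
\end{aligned}
$$
The second form gives
$$
E\{(\delta-\theta)Z\}=k+\kappa\{B'-B\phi(Q/P-P/Q)\}=k+\kappa PQ\beta'.
$$
Also $E\{(\delta-\theta-Z)(I-P)\}=B-k\phi=PQ\gamma$. By the Cauchy–Schwarz inequality and the assumed variance bound,
$$
PQ\gamma^2\le E(\delta-\theta-Z)^2\le PQ\{-2\kappa\beta'+2k\kappa L'+\kappa^2(Qj_0+Pj_1)\}.
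$$
Substituting $\beta'=\gamma'+k'L+kL'$ and using $\kappa\le d$, we obtain
$$
\gamma'+\frac{\gamma^2}{2d}\le F:=\frac d2\{\ell(Qj_0+Pj_1)-2\ell^2\phi L\}.\tag{7}
$$

**The integral of $F$ is negative.** Let $T=\theta+\phi/P-\phi/Q$, which tends to zero at $\pm\infty$. Then
$$
0\le Qj_0+Pj_1=T'+\phi L.
$$
Since $\phi L$ is integrable, so are $Qj_0+Pj_1$ and $F$. Integration by parts gives
$$
\int F=\frac d2\int\ell^2\phi\,\{dT-(1-\bar u)L\}.
$$
Because $r\ge1$, we have $1-\bar u\ge1/r-\bar u=dQ$. The expression in braces is therefore at most $d(\theta-\phi/Q)=d\,E(X\mid X\le0)<0$. Hence $\int F<0$.

**Contradiction.** Take a smooth, compactly supported $\chi$ that equals one near zero, and put $\chi_n(\theta)=\chi(\theta/n)$. Multiplying (7) by $\chi_n^2$ and integrating gives
$$
\int F\chi_n^2\ge\int\left(\frac{\gamma^2\chi_n^2}{2d}-2\gamma\chi_n\chi_n'\right)\ge-2d\int\chi_n'^2\longrightarrow0.
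$$
Thus $\int F\ge0$, a contradiction. ∎

### Appendix D. Proof of Proposition 3

Keep the notation of Appendix C, and put $g=j_0-P$. Since $j_0=1-(\phi/P)(\theta+\phi/P)$, we have $g=\{Q(\theta+\phi/P)\}'$. The function in braces vanishes at $\pm\infty$. Moreover, $g$ is integrable, because $j_0$ and $P$ are integrable at $-\infty$, while $1-j_0$ and $Q$ are integrable at $+\infty$. So $\int g=0$, and $g(0)=1/2-2/\pi\ne0$.

We use the standard test function for a one-dimensional potential with zero integral (see Simon, 1976). Choose a smooth, compactly supported $\zeta$ with $\int g\zeta<0$, and let $\psi=\chi_n+\epsilon\zeta$. As $n\to\infty$,
$$
\int(4\psi'^2+g\psi^2)\longrightarrow2\epsilon\int g\zeta+\epsilon^2\int(4\zeta'^2+g\zeta^2),
$$
which is negative for small $\epsilon>0$. After normalization, we have a smooth, compactly supported $\psi$, independent of $r$ and $R$, with
$$
\int\psi^2=1,\qquad\int(4\psi'^2+g\psi^2)=-\eta<0.
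$$

Conditionally on $X>0$, the Fisher information is $r+j_0$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of the mean Fisher information and the prior information. With prior density $\psi^2$, it gives
$$
\int\psi^2E_\theta\{(\delta-\theta)^2\mid X>0\}\ge\frac1{r+\int(j_0\psi^2+4\psi'^2)}\ge\frac1r-\frac{\int P\psi^2-\eta}{r^2}.
$$
If $\delta$ attains the oracle, the left side is at most $\int\psi^2M^{opt}/P$. As $R\to\infty$, this upper bound converges to
$$
\int\frac{\psi^2}{r+P}\le\frac1r-\frac{\int P\psi^2}{r^2}+\frac1{r^3}.
$$
The two bounds are incompatible when $r>1/\eta$ and $R$ is large. ∎

### Appendix E. Proof of Theorem 3

**Upper bound.** Put $U=4V$, $\lambda=\log U\ge2$ and $\tau=\sqrt\lambda$. Write $u(x)=1/m(x)$ and $v(x)=u(x)1\{u(x)\le U\}$. We divide the interim outcomes into three classes.

Call $x$ *large* if $u(x)>U$. In each interval $I_j=[j,j+1)$, $j\in\mathbb Z$, with $\int_{I_j}v>2$, choose $\alpha_j<\beta_j$ such that
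$$
\int_j^{\alpha_j}v=\int_{\beta_j}^{j+1}v=1.
$$
For $x\in(\alpha_j,\beta_j)$, let $\rho(x)=\min(x-\alpha_j,\beta_j-x)$. Call such an $x$ *interior* if it is not large and $\rho(x)\sqrt{u(x)}\ge2\lambda$. Let $\mathcal H$ be the set of all remaining points. For every $j$,
$$
\int_{\mathcal H\cap I_j}u\le2+2\int_0^\infty\min(U,4\lambda^2/\rho^2)\,d\rho=2+8\lambda\sqrt U.\tag{8}
$$
If $X\notin\mathcal H$, set $\delta=X$. Otherwise, let $\delta$ be the point of $[Y-\tau\sqrt u,\,Y+\tau\sqrt u]$ nearest to $X$.

*Large points.* If any exist, then $1/r>4V$, so $V=\log R$. With $\xi$ standard normal, their contribution to the MSE is at most
$$
\bar u+E(\xi^21\{\xi^2>U\})\le\bar u+e^{-U/4}E(\xi^2e^{\xi^2/4})=\bar u+2^{3/2}/R\le4\bar u.
$$

*Interior points.* Let $D=|x-\theta|$. Points with $D^2\le u(x)$ contribute at most $\bar u$. For any other interior point $x\in I_j$, we have $D>\sqrt{u(x)}\ge4\lambda$, so $\theta$ lies outside $I_j$.

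The end piece of $I_j$ nearer to $\theta$ has $v$-mass one and lies within distance $D-\rho$ of $\theta$. Hence
$$
\bar u_j:=E(u1\{X\in I_j\})\ge\phi(D-\rho)\ge\phi(D)e^{\rho D/2}.
$$
With $y=D/\sqrt{u(x)}>1$,
$$
D^2e^{-\rho D/2}\le Uy^2e^{-\lambda y}\le Ue^{-\lambda}=1.
$$
So $D^2\phi(D)\le\bar u_j$. Integrating over these points of $I_j$ and summing over $j$ gives at most another $\bar u$.

*Points of $\mathcal H$.* Write $Y=\theta+\sqrt u\,\xi$, with $\xi$ standard normal and independent of $X$. Then $|\delta-\theta|\le\sqrt u\,(\tau+|\xi|)$. The three classes together give
$$
M_\delta\le\{(\tau+1)^2+6\}\bar u.\tag{9}
$$

We also need a bound that is useful when $\bar u$ is large. Projection is 1-Lipschitz, so on $\mathcal H$,
$$
|\delta-\theta|\le|X-\theta|+\sqrt u\,(|\xi|-\tau)_+.
$$
We have $E(|\xi|-\tau)_+^2\le4\phi(\tau)/\tau^3$ and $\sum_j\sup_{x\in I_j}\phi(x-\theta)\le2$. By (8),
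$$
M_\delta\le2+\frac{16(2+8\lambda\sqrt U)}{\sqrt{2\pi U}\,\lambda^{3/2}}\le C_0
$$
for an absolute constant $C_0$. Combining this with (9) yields
$$
M_\delta/M^{opt}=M_\delta+M_\delta/\bar u\le C_0+(\tau+1)^2+6.
$$

**Lower bound.** Fix $\eta\in(0,1)$ and $b>0$. For large $V$, redefine
$$
U=V/\log V,\qquad\tau^2=(1-\eta)\log U,\qquad D=\tau\sqrt U,\qquad p=\Phi(-D).
$$
Take $m=1/U\in[r,R]$ on $x>0$, and $m=R$ otherwise. For large $V$, Mills' ratio gives $p\ge e^{-D^2/2}/(3D)$. Since $D^2\le V\le\log R$, it follows that $1/R=o(Up)$. Consequently,
$$
M^{opt}(-D)\le\{1+o(1)\}Up,\qquad M^{opt}(0)\le1.
$$

The event $\mathcal E=\{X>0,\ Y\ge-D-b\sqrt U\}$ has probability $p\,\Phi(b)$ under $\theta=-D$. On $\mathcal E$, the likelihood ratio of $-D$ to $0$ is
$$
\exp\left(-DX-\frac{D^2}2-\frac{DY}U-\frac{D^2}{2U}\right)\le\Lambda:=\exp\left(-\frac{D^2}2+\frac{\tau^2}2+b\tau\right).
$$
Suppose that $M_\delta\le\Gamma_0M^{opt}$ everywhere. Apply Minkowski's inequality to $D=(\delta+D)-\delta$ on $\mathcal E$, under $\theta=-D$. This gives
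$$
D\sqrt{p\,\Phi(b)}\le\sqrt{\Gamma_0M^{opt}(-D)}+\sqrt{\Gamma_0\Lambda}.
$$
Now $\Lambda/(Up)\le3\tau U^{-\eta/2}e^{b\tau}\to0$. Dividing by $\sqrt{Up}$ gives
$$
\Gamma_0\ge\{1-o(1)\}\Phi(b)(1-\eta)\log U,
$$
uniformly in $\delta$. Since $\log U\sim\log V$, letting $\eta\to0$ and $b\to\infty$ completes the proof. ∎

### Appendix F. Proof of Corollary 1

The calculation of Proposition 1 gives $M_n^{opt}=s_n^2\bar u/(1+\bar u)$ exactly. Choose parameters along which the ratio approaches its limit superior. Pass to a subsequence on which $(\theta-c_n)/s_n\to\vartheta\in[-\infty,\infty]$.

Divide the potential paired differences into independent blocks of sizes $n$, $rn$ and $(R-r)n$. The summands are bounded and their variance is bounded away from zero. Hence the standardized block sums are jointly asymptotically normal and have bounded fourth moments. Also, $\widehat s_n/s_n$ is bounded and tends to one in probability. Since $c$ is bounded, $(\delta_n^*-\theta)^2/s_n^2$ is uniformly integrable.

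If $\vartheta$ is finite, the limiting law gives the decision boundary probability zero. By continuous mapping, the ratio converges to $M_{\delta^*}(\vartheta)/M^{opt}(\vartheta)$, which is less than one by Theorem 1.

If $\vartheta=\pm\infty$, then $N$ converges in probability to a constant and the standardized correction tends to zero. The ratio then converges to one. The restriction $\sqrt n\,|\theta-c_n|\le b$ excludes this case. ∎
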